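# Recovering a Source from Its Soft Guessing Costs Under Log-Loss Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal cost of soft guessing under log-loss, as a function of the distortion level, is a curve attached to the source. We ask whether this curve determines the source up to relabeling, and how accurately it must be known. For the $\rho$-th moment cost, both answers are governed by the supremum $\Theta_\rho$ of the real parts of the zeros of $\sum_{k\ge1}((k+1)^\rho-k^\rho)k^{-s}$. Without errors, the curve determines every source of finite cost on a countable alphabet if and only if $\rho=1$. On $M$ symbols, the accuracy needed to recover the source within total variation distance $\eta$ is polynomially small in $M$, with an exponent that tends to $\Theta_\rho$ as $\eta\to0$. For $\rho=1$, this accuracy has exact order $M^{-1/2}$ for every small fixed $\eta$ if and only if the Riemann hypothesis holds and all zeros of the zeta function are simple. When errors are allowed, the results on accuracy hold for the part of the source that smoothing retains.

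## I. Introduction

Guessing entered information theory with Massey [1], who related the mean number of guesses to the Shannon entropy, and Arikan [2], who related its moments to the Rényi entropy. Later variants include guessing subject to distortion [3] and guessing allowing errors [4], [5].

In soft guessing, due to Wu and Joudeh [6], each guess is a probability distribution, and it is accepted when its log-loss is at most $D$. Saito [7] let the guesser give up with probability at most $\epsilon$ and bounded the minimal $\rho$-th moment cost $C^\star_X(D,\rho,\epsilon)$ by a smooth Rényi entropy. Saito and Joudeh [8] then identified an optimal strategy and sharpened the bounds. These results all go from the source to the cost. They suggest that the curve $D\mapsto C^\star_X(D,\rho,\epsilon)$ carries little information, since the bounds in [7] involve only one entropy and the alphabet size.

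This paper studies the opposite direction, which to our knowledge has not been considered: *can the source be recovered from its curve?* Let $\Theta_\rho$ be as in the abstract. For $\epsilon=0$, we prove the following.

1. For $\sigma\ge\rho$, the curve determines the source among those with a finite $\sigma$-th guessing moment if and only if $\sigma\ge\Theta_\rho$. The mean, $\rho=1$, is the only cost for which finiteness of the cost suffices.
2. Two sources on $M$ symbols at total variation distance at least $\eta$ can have curves that are polynomially close in $M$. The optimal exponent tends to $\Theta_\rho$ as $\eta\to0$. For example, for large $M$ there are two sources whose largest probabilities differ by at least $1/400$, while their mean costs agree within $O(M^{-1/2})$ at every distortion level.
3. For $\rho=1$, the order $M^{-1/2}$ is optimal for every small fixed $\eta$ if and only if the Riemann hypothesis (RH) holds and all zeros of $\zeta$ are simple.

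For $\epsilon>0$, the curve determines exactly the $\epsilon$-smoothed source, and items 2 and 3 apply to that source.

The closest mathematical precedent is the inverse spectral problem of Lapidus and Maier [9], in which a zero of $\zeta$ hides an oscillation of a fractal string. Our examples borrow that idea. Related criteria for RH through dilations and integer parts are those of Nyman, Beurling and Báez-Duarte [10] and of Cloitre [11]. In the criteria of [12], [13], the endpoint estimate implies RH and simplicity of the zeros, but it is not shown to follow from them alone. Item 3 is an equivalence at the endpoint. Its proof uses the fact that an optimal guesser sorts the probabilities, so that only finitely many zeros matter for each $\eta$.

Section II collects the tools. Section III formulates the problem and states the uniqueness theorem and the one-shot bounds, which are proved in Sections IV and V. Section VI treats large alphabets, and Section VII concludes.

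## II. Preliminaries

### A. Basic Notations

Guessing costs do not depend on the labels of the symbols. A *source* is therefore a random variable $X$ on $\{1,2,\dots\}$ with $P_X(1)\ge P_X(2)\ge\cdots\ge0$, and sources with the same distribution are identified. We write $\mathrm{TV}(X,Y)=\frac12\sum_n|P_X(n)-P_Y(n)|$.

The logarithm $\log$ is to base 2 and $\ln$ is natural. The fractional part of $u$ is $\{u\}$, the Möbius function is $\mu$, and $u^+=\max(u,0)$. For a function $g$ on $(0,\infty)$, let
$$\hat g(s)=\int_0^\infty g(x)x^{s-1}dx,\qquad \|g\|=\int_0^\infty|g(x)|\frac{dx}{x}.$$
The symbol $\int_{(c)}$ denotes integration upward along $\Re s=c$.

### B. A Dirichlet Series

For $\rho>0$, let $w_k=(k+1)^\rho-k^\rho$ and
$$F_\rho(s)=\sum_{k\ge1}w_kk^{-s},\qquad \Re s>\rho .$$
By the binomial expansion, $F_\rho(s)$ differs from $\sum_{j=1}^{\lfloor\rho\rfloor+1}\binom\rho j\zeta(s-\rho+j)$ by a Dirichlet series that converges absolutely for $\Re s>\rho-\lfloor\rho\rfloor-1$. Hence $F_\rho$ is meromorphic near $\Re s\ge0$ and grows polynomially in $|\Im s|$. Its poles there are simple and lie among $\rho,\rho-1,\dots,\rho-\lfloor\rho\rfloor$.

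Let $\mathcal Z_\rho$ be the set of non-real zeros of $F_\rho$ with positive real part, and let $m(z)$ be the multiplicity of $z$. Since $w_k>0$, every zero with real part above $\rho$ belongs to $\mathcal Z_\rho$. Define
$$\Theta_\rho=\sup_{z\in\mathcal Z_\rho}\Re z,\qquad W_z(x)=x^{\Re z}(1+\ln x)^{m(z)-1}\quad(x\ge1).$$

We have $F_1=\zeta$, and $\mathcal Z_1$ is the set of its nontrivial zeros. We use the following classical facts [14]. These zeros lie in $0<\Re s<1$, are symmetric about $\Re s=\frac12$, and satisfy $\sum|z|^{-2}<\infty$. Moreover,
$$s(s-1)\pi^{-s/2}\Gamma(s/2)\zeta(s)=\prod_{\Im z>0}\Big(1-\frac sz\Big)\Big(1-\frac s{\bar z}\Big).\tag{1}$$
Sums and products over zeros count multiplicities. In particular, $\frac12\le\Theta_1\le1$, and RH is the statement $\Theta_1=\frac12$.

### C. Some Properties of the Series and of Sources

#### 1) Inversion and zeros

Let $(b_k)$ be the Dirichlet inverse of $(w_k)_{k\ge1}$, defined by $\sum_{kl=n}w_kb_l=1\{n=1\}$. For $\rho=1$ it is $\mu$.

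**Lemma 1** (Hewitt and Williamson [15]). *If $\sum|a_k|<\infty$ and $\sum a_kk^{-s}$ is bounded away from zero on $\Re s\ge0$, then the Dirichlet inverse of $(a_k)$ is absolutely summable.*

Part (ii) of the next lemma is an instance of the Davenport–Heilbronn phenomenon [16]. The case $\rho=2$ follows from [17, Corollary 3.1], and general results of this kind are in [18]. We include a short proof.

**Lemma 2.**

(i) *We have $\Theta_\rho<\infty$, and $\sum|b_k|k^{-\sigma}<\infty$ for every $\sigma>\max(\rho,\Theta_\rho)$.*

(ii) *If $\rho\ne1$, then $\Theta_\rho>\rho$.*

*Proof.* (i) As $\Re s\to\infty$, $F_\rho(s)\to w_1>0$ uniformly, so $\Theta_\rho<\infty$. Suppose that $F_\rho(\sigma_n+it_n)\to0$ with $\sigma_n\ge\sigma$. Along a subsequence, $\sigma_n\to\sigma'<\infty$ and, by Montel's theorem, $F_\rho(\cdot+it_n)$ converges locally uniformly on $\Re s>\rho$. The limit vanishes at $\sigma'$ and tends to $w_1$ at $+\infty$. Hurwitz's theorem gives zeros of $F_\rho$ with real parts tending to $\sigma'\ge\sigma$, which is impossible. Hence Lemma 1 applies to $a_k=w_kk^{-\sigma}$.

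(ii) Write $w_kk^{1-\rho}=\rho+r_k$. Then $r_k=O(1/k)$, and $r_1=2^\rho-1-\rho\ne0$ by strict convexity in $\rho$. Let $\Omega(k)$ count the prime factors of $k$ with multiplicity. For $\alpha>1$, put $\Lambda=\sum_pp^{-\alpha}$, summed over primes, and $\sigma=\alpha+\rho-1$. For complex $|v|<\Lambda$,
$$\sum_kw_k\Big(\frac v\Lambda\Big)^{\Omega(k)}k^{-\sigma}=\rho\prod_p\Big(1-\frac{vp^{-\alpha}}{\Lambda}\Big)^{-1}+\sum_kr_k\Big(\frac v\Lambda\Big)^{\Omega(k)}k^{-\alpha}.$$
As $\alpha\downarrow1$, we have $\Lambda\to\infty$, and the right side tends to $\rho e^v+r_1$ locally uniformly. This limit has zeros, so the left side vanishes for some $\alpha>1$ and $|v|<\Lambda$.

If $\Theta_\rho\le\rho$, then $\sum_kb_k(v/\Lambda)^{\Omega(k)}k^{-\sigma}$ converges absolutely by (i). Its product with the left side equals 1, a contradiction. ∎

#### 2) Mixtures of uniform distributions

As in Khinchin's representation of unimodal laws, the sources are exactly the mixtures of the uniform distributions on $\{1,\dots,a\}$, $a\ge1$. The mixing weights are $\lambda^X_a=a(P_X(a)-P_X(a+1))$. For $\sigma>0$, $\mathbb E[X^\sigma]<\infty$ if and only if $\sum_a\lambda^X_aa^\sigma<\infty$.

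For two sources, put $\nu_a=\lambda_a^X-\lambda_a^Y$ and
$$h(x)=\sum_{a\ge1}\nu_a(1-x/a)^+,\qquad x\ge0.\tag{2}$$
Then $\sum\nu_a=0$ and $\sum|\nu_a|\le2$. The function $h$ is linear between integers, and $h(n)=\mathbb P[X>n]-\mathbb P[Y>n]$. We call it the *tail difference* of $X$ and $Y$.

**Lemma 3.** *Let $(d_n)_{n\ge0}$ be a nonzero real sequence with $d_0=0$ and $d_n\to0$. Put $u_a=a(d_{a-1}-2d_a+d_{a+1})$ for $a\ge1$, and assume that $V=\frac12\sum|u_a|<\infty$. Then $u_a^+/V$ and $(-u_a)^+/V$ are the mixing weights of two sources with tail difference $h(n)=d_n/V$.*

*Proof.* The sequences $d_n$ and $\sum_au_a(1-n/a)^+$ have the same second differences and both tend to 0, so they are equal. Hence $V>0$, and $n=0$ gives $\sum u_a=0$. ∎

The last bound below is an inequality of Landau–Kolmogorov type.

**Lemma 4.** *A tail difference $h$ satisfies, for every $u>0$,*
$$\sup_x|h(xu)-h(x)|\le2|\ln u|,\qquad\|h(\cdot\,u)-h\|\le2|\ln u|,\tag{3}$$
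*and*
$$\mathrm{TV}(X,Y)^2\le4\|h\|.\tag{4}$$

*Proof.* Let $H(y)=h(e^y)$, so that $H'(y)=-\sum_a\nu_a(e^y/a)1\{e^y<a\}$. Then $|H'|\le2$ and $\int|H'|=2\,\mathrm{TV}(X,Y)\le2$, which gives (3).

The total variation of $H'$ is at most 4. Thus, for $t>0$, the $L^1$ distance between $H'$ and $(H(\cdot+t)-H)/t$ is at most $2t$. It follows that $2\,\mathrm{TV}(X,Y)\le2t+2\|h\|/t$. Optimizing over $t$ gives (4). ∎

## III. The Inverse Problem of Soft Guessing

### A. Problem Setup

We use the model of [7], allowing infinitely many guesses. A strategy consists of distributions $\hat P_1,\hat P_2,\dots$ and probabilities $\pi_1,\pi_2,\dots$. At step $j$ the guesser gives up with probability $\pi_j$. Otherwise it submits $\hat P_j$, which is accepted if $\log(1/\hat P_j(X))\le D$. Almost surely, some $\hat P_j$ must meet this condition.

Let $G$ be the index of the first accepted guess, with $G=0$ if the guesser gives up first. For $\epsilon\in[0,1)$, the cost $C^\star_X(D,\rho,\epsilon)$ is the minimum of $\mathbb E[G^\rho]$ subject to $\mathbb P[G=0]\le\epsilon$. We call $D\mapsto C_X^\star(D,\rho,\epsilon)$, $D\ge0$, the *curve* of $X$.

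Define the *smoothed source* $X_\epsilon$ by
$$\mathbb P[X_\epsilon>n]=\frac{(\mathbb P[X>n]-\epsilon)^+}{1-\epsilon}.$$
In the notation of [7], its distribution is $Q^*_\epsilon/(1-\epsilon)$ and its support size is $i^*$. We have $X_0=X$, and $X_\epsilon$ has finite support for $\epsilon>0$.

**Lemma 5** (see [8, Proposition 1] for finite alphabets). *With $L=\lfloor2^D\rfloor$,*
$$C^\star_X(D,\rho,\epsilon)=(1-\epsilon)\Big(1+\sum_{k\ge1}w_k\,\mathbb P[X_\epsilon>kL]\Big).\tag{5}$$

*Proof.* We have $\mathbb E[G^\rho]=\sum_{k\ge0}w_k\mathbb P[G>k]$. Each guess is accepted for at most $L$ symbols, so $\mathbb P[1\le G\le k]\le\mathbb P[X\le kL]$. Hence $\mathbb P[G>k]\ge(\mathbb P[X>kL]-\epsilon)^+$. Equality holds for all $k$ if the guesses are uniform on consecutive blocks of $L$ symbols and the guesser stops, randomizing at the last block, when the success probability reaches $1-\epsilon$. ∎

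**Definition 1.** For an integer $M\ge1$ and $\eta\in(0,1)$, the *resolution* is
$$\delta^\star_{\rho,\epsilon}(M,\eta)=\inf_{X,Y}\ \sup_{D\ge0}\big|C^\star_X(D,\rho,\epsilon)-C^\star_Y(D,\rho,\epsilon)\big|.$$
The infimum is over sources with $X_\epsilon,Y_\epsilon\le M$ and $\mathrm{TV}(X_\epsilon,Y_\epsilon)\ge\eta$, and $\inf\emptyset=\infty$.

**Remark 1.** The resolution is, up to a factor 2, the accuracy needed for recovery. Suppose that $X_\epsilon\le M$ and the curve is known up to a uniform error. If the error is below $\delta^\star/2$, every consistent candidate is within $\eta$ of $X_\epsilon$. If the error may exceed $\delta^\star/2$, no procedure can guarantee a distance below $\eta/2$.

### B. Exact Recovery

**Theorem 1.** *Let $\rho>0$.*

(i) *Let $\epsilon=0$ and $\sigma\ge\rho$. The map from a source to its curve is injective on the sources with $\mathbb E[X^\sigma]<\infty$ if and only if $\sigma\ge\Theta_\rho$. In particular, it is injective on the sources of finite cost if and only if $\rho=1$.*

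(ii) *Let $\epsilon\in(0,1)$. Two sources have the same curve if and only if they have the same smoothed source.*

The proof is in Section IV.

**Remark 2.** For $\rho=2$ we have $F_2(s)=2\zeta(s-1)+\zeta(s)$. For $\Re s\ge3$, $|F_2(s)-3|\le2\zeta(2)+\zeta(3)-3<3$, so $2<\Theta_2\le3$. Thus two different sources can have the same finite second-moment cost at every distortion level, but not if both have finite third moments.

### C. One-Shot Lower and Upper Bounds of the Resolution

**Theorem 2.** *Let $\epsilon\in[0,1)$.*

(i) *For $\rho\ne1$ and $\sigma>\Theta_\rho$, there is $c>0$ such that, for all $M$ and $\eta$,*
$$\delta^\star_{\rho,\epsilon}(M,\eta)\ge(1-\epsilon)\,c\,\eta^2M^{-\sigma}.\tag{6}$$

(ii) *For every $\eta\in(0,1)$, there are $c>0$ and $z\in\mathcal Z_1$ such that, for all $M$,*
$$\delta^\star_{1,\epsilon}(M,\eta)\ge(1-\epsilon)\,\frac{c}{W_z(M)}.\tag{7}$$

(iii) *For every $\rho>0$ and $z\in\mathcal Z_\rho$, there are $A,\eta_0>0$ such that, for all $\eta\le\eta_0$ and all sufficiently large $M$,*
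$$\delta^\star_{\rho,\epsilon}(M,\eta)\le(1-\epsilon)\,\frac{A}{W_z(M)}.\tag{8}$$
*For $\rho=1$ and the first zero $z=\frac12+14.13\ldots i$, one may take $\eta_0=1/400$.*

The three bounds are proved in Sections V-A, V-B and V-C.

**Remark 3.** For $\rho=1$ and $X\le M$, Möbius inversion of (5) gives
$$P_X(1)=1-\sum_{k<M}\mu(k)\big(C^\star_X(\log k,1,0)-1\big).$$
This formula can amplify a uniform error by $\sum_{k<M}|\mu(k)|\sim6M/\pi^2$. Since $\Re z<1$, the bound (7) improves on direct inversion by a power of $M$ for each fixed $\eta$, without any hypothesis on $\zeta$.

## IV. Proof of Theorem 1

For two sources with tail difference $h$, put
$$f(x)=\sum_{k\ge1}w_kh(kx),\qquad x>0.\tag{9}$$
By (5), $f(L)$ is the difference of their curves at $D=\log L$ when $\epsilon=0$. If $h(n)=O(n^{-\sigma'})$ for some $\sigma'>\max(\rho,\Theta_\rho)$, then Lemma 2(i) and absolute convergence give
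$$h(n)=\sum_{l\ge1}b_lf(ln),\qquad n\ge1.\tag{10}$$

### A. Non-Uniqueness

Let $\rho\le\sigma<\Theta_\rho$, and choose $z\in\mathcal Z_\rho$ with $\Re z>\sigma$. Apply Lemma 3 with $d_n=\Re(n^{-z})$ for $n\ge1$. Since $u_a=O(a^{-\Re z-1})$, both sources have finite $\sigma$-th moments. They differ because $d_1=1$. Their curves agree because
$$Vf(L)=\Re\big(L^{-z}F_\rho(z)\big)=0 .$$

### B. Uniqueness

Let $\sigma\ge\max(\rho,\Theta_\rho)$. Suppose that $X$ and $Y$ have finite $\sigma$-th moments and that $f$ vanishes at the positive integers.

*Case 1: $\rho=1$.* Here $\sum|h(n)|<\infty$, and a classical sieve argument, attributed to Haar, applies. Let $q$ be the product of the primes up to $y$. Then
$$0=\sum_{l\mid q}\mu(l)f(ln)=\sum_{k:\gcd(k,q)=1}h(kn)\longrightarrow h(n)\qquad(y\to\infty).$$

*Case 2: $\rho\neq1$ and $\sigma>\Theta_\rho$.* Markov's inequality gives $h(n)=O(n^{-\sigma})$, so $h=0$ by (10).

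*Case 3: $\rho\ne1$ and $\sigma=\Theta_\rho$.* Recall that $\sigma>\rho$ by Lemma 2(ii). We show that $h(x)=O(x^{-\sigma-1/4})$, so that (10) applies again.

By (2),
$$f(x)=\sum_{k,a}w_k\nu_a(1-kx/a)^+=O(x^{-\rho}).$$
On $[L,L+1]$, the function $(1-kx/a)^+$ equals its chord unless $L<a/k<L+1$, and then it differs from the chord by at most $k/a$. Since $f$ vanishes at the positive integers,
$$\sum_{L\ge1}L^{\sigma+1}\sup_{[L,L+1]}|f|\le\sum_{k,a}w_k|\nu_a|(a/k)^\sigma<\infty .$$
Hence $\hat f$ is holomorphic in $\rho<\Re s<\sigma+2$ and bounded on closed substrips. For $\rho<\Re s\le\sigma$, Fubini's theorem gives
$$\hat f(s)=F_\rho(s)\hat h(s),\qquad\hat h(s)=\frac{\sum_a\nu_aa^s}{s(s+1)}=O(|s|^{-2}).$$

Thus $\hat f/F_\rho$ continues $\hat h$ meromorphically. It has no pole with $\Re s>\sigma$, by the definition of $\Theta_\rho$. It has none on $\Re s=\sigma$, because it is bounded to the left of that line. On $\Re s=\sigma+1$ it is bounded, by Lemma 2(i).

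By Dirichlet's approximation theorem, there are arbitrarily large $t$ with $|F_\rho(x\pm it)-F_\rho(x)|\le w_1/2$ for all $x\ge\sigma$. At these heights $|F_\rho|\ge w_1/2$. The maximum principle on rectangles now shows that $\hat f/F_\rho$ is bounded in $\sigma\le\Re s\le\sigma+1$.

By the Phragmén–Lindelöf convexity theorem, $\hat f/F_\rho=O(|s|^{-3/2})$ uniformly in $\sigma\le\Re s\le\sigma+\frac14$. Moving the contour in $h(x)=\frac1{2\pi i}\int_{(\sigma)}\hat h(s)x^{-s}ds$ to $\Re s=\sigma+\frac14$ gives the claimed decay.

This proves the first statement of (i). The cost is finite exactly when $\mathbb E[X^\rho]<\infty$, so the second statement follows from $\Theta_1\le1$ and Lemma 2(ii). Part (ii) follows from (5) and (i), since $X_\epsilon$ has finite support. ∎

## V. Proof of Theorem 2

Every source on $\{1,\dots,M\}$ equals $X_\epsilon$ for some $X$: scale it by $1-\epsilon$ and spread the remaining mass over sufficiently many new symbols. By (5), $\delta^\star_{\rho,\epsilon}=(1-\epsilon)\delta^\star_{\rho,0}$, so we may assume that $\epsilon=0$.

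For the lower bounds, fix $X,Y\le M$ with $\mathrm{TV}(X,Y)\ge\eta$. Let $h$ and $f$ be as in (2) and (9), and put $\delta=\sup_{L\ge1}|f(L)|$, where $L$ runs over the integers. Both functions vanish on $[M,\infty)$, and $\|h\|\ge\eta^2/4$ by (4).

### A. Proof of (6)

Let $B=\sum|b_l|l^{-\sigma}$, which is finite by Lemma 2. By (10),
$$|h(n)|\le\delta\sum_{l\le M/n}|b_l|\le B\delta(M/n)^\sigma .$$
Since $h(0)=0$ and $h$ is linear between integers, $\|h\|\le B\delta M^\sigma(1+\zeta(1+\sigma))$. This proves (6). ∎

### B. Proof of (7)

Now $\rho=1$. We will smooth the Möbius inversion so that only finitely many zeros contribute. Smoothing involves $f$ at non-integer points, where it need not be small. The first lemma controls these values uniformly in $M$.

**Lemma 6.** *We can write $f=I+R$ on $(0,\infty)$ so that, with $R_L=\sup_{[L,L+1]}|R|$,*
$$|I(x)|\le3\delta\big(x^{-1}+1\{x\le M\}\big),\qquad|R(x)|\le4\operatorname{dist}(x,\mathbb Z),\qquad\sum_{L\ge0}R_L\le6.\tag{11}$$

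*Proof.* Summing an arithmetic progression gives
$$S_a(x):=\sum_{k\ge1}\Big(1-\frac{kx}a\Big)^+=\frac a{2x}-\frac12+\kappa_a(x),\qquad\kappa_a(x)=\frac x{2a}\Big\{\frac ax\Big\}\Big(1-\Big\{\frac ax\Big\}\Big).$$
Set $\kappa_a(0)=0$. Since $\kappa_a(1)=0$ and $\sum\nu_a=0$,
$$f(x)=\frac{f(1)}x+\sum_a\nu_a\kappa_a(x).$$
Let $r_a$ be $\kappa_a$ minus its linear interpolant at $0,1,2,\dots$, and put $R=\sum_a\nu_ar_a$.

Then $I(x)=f(1)/x+\ell(x)$, where $\ell$ is linear between integers, $\ell(0)=0$, and $\ell(L)=f(L)-f(1)/L$. We have $|\ell|\le2\delta$ everywhere and $|\ell(x)|\le2\delta/x$ for $x>M$. This gives the first bound.

The function $\kappa_a$ is continuous, with $0\le\kappa_a(x)\le x/(8a)$, and $|\kappa_a'(x)|\le1/x$ away from its corners. Hence $r_a$ is 2-Lipschitz on $[\frac12,\infty)$, and $|r_a(x)|\le x/8$ on $[0,1]$. Since $r_a$ vanishes at the integers, $|r_a(x)|\le2\operatorname{dist}(x,\mathbb Z)$. This gives the second bound.

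For the third, let $N=\lceil\sqrt a\rceil$. First,
$$\sum_{L<N}\sup_{[L,L+1]}|r_a|\le\sum_{L<N}\frac{L+1}{8a}\le1 .$$
On a unit interval, a convex function differs from its chord by at most the increase of its slope. For a convex nonincreasing function, the sum of these errors over $L\ge N$ is therefore at most the absolute value of its right derivative at $N$. For $S_a$ this value is $\sum_{k<a/N}k/a\le a/N^2\le1$, and for $a/(2x)$ it is at most $\frac12$. Hence $\sum_{L\ge0}\sup_{[L,L+1]}|r_a|\le3$, and $\sum|\nu_a|\le2$ completes the proof. ∎

The second lemma provides an approximate identity whose transform cancels all but finitely many zeros of $\zeta$.

**Lemma 7.** *For every $\theta>0$, there are $z\in\mathcal Z_1$, $A>0$, and a continuous function $\phi(u)=O(\min(u^3,u^{-3}))$ on $(0,\infty)$ such that*
$$\int\phi\,\frac{du}u=1,\qquad\int|\phi|\Big(1+\frac1u\Big)\frac{du}u\le3,\qquad\int|\phi|\Big(|\ln u|+\frac{|u-1|}{u^2}\Big)\frac{du}u\le\theta,\tag{12}$$
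*and such that $\Phi(v)=\sum_k\mu(k)\phi(v/k)$ satisfies*
$$|\Phi(v)|\le Av^2\quad(v\le1),\qquad|\Phi(v)|\le AW_z(v)\quad(v\ge1).\tag{13}$$

*Proof.* Let $\Pi_T(s)$ be the part of the product (1) with $\Im z>T$, and let $\gamma_T=\sum_{\Im z>T}|z|^{-2}$. Then $\Pi_T(0)=1$, $\gamma_T\to0$ as $T\to\infty$, and
$$|\Pi_T(s)-1|\le e^{\gamma_T(2|s|+|s|^2)}-1.$$
For $\tau>0$ and $\gamma_T\le\tau/4$, the entire function $e^{\tau s^2}\Pi_T(s)$ therefore has Gaussian decay in vertical strips, uniformly in $T$. Define
$$\phi(u)=\frac1{2\pi i}\int_{(c)}e^{\tau s^2}\Pi_T(s)u^sds,$$
which does not depend on $c$. Mellin inversion gives $\int\phi\,du/u=\Pi_T(0)=1$.

Replacing $\Pi_T$ by 1 gives $\phi_\tau(u)=(4\pi\tau)^{-1/2}e^{-(\ln u)^2/(4\tau)}$. For $\phi_\tau$, the last two integrals in (12) tend to 2 and 0 as $\tau\to0$. For fixed $\tau$, dominated convergence on the lines $c=\pm3$ gives
$$|\phi(u)-\phi_\tau(u)|\le o(1)\min(u^3,u^{-3})\qquad(T\to\infty).$$
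So (12) holds if we choose first $\tau$ small and then $T\ge15$ large.

By absolute convergence and (1),
$$\Phi(v)=\frac1{2\pi i}\int_{(2)}e^{\tau s^2}\frac{\Pi_T(s)}{\zeta(s)}v^sds,\qquad\frac{\Pi_T(s)}{\zeta(s)}=\frac{s(s-1)\pi^{-s/2}\Gamma(s/2)}{\prod_{|\Im z'|\le T}(1-s/z')}.$$
This gives the first bound in (13). For $v\ge1$, move the contour to $\Re s=0$. The new integral is $O(1)$, and each of the finitely many zeros $z'$ with $|\Im z'|\le T$ contributes $O(W_{z'}(v))$. Among them, take $z$ with the largest real part and, subject to that, the largest multiplicity. ∎

We now prove (7) in three steps.

*Step 1: Smoothed inversion.* Fix a kernel from Lemma 7, and put
$$\mathcal Sg(x)=\int_0^\infty g(y)\Phi(y/x)\frac{dy}y .$$
We have $\sum_k|f(ky)|\le(M/y)^2$. A unit interval contains at most $1+1/y$ multiples of $y$, so also $\sum_k|R(ky)|\le6(1+1/y)$. Hence, if $g$ is $f$ or a restriction of $R$ to an interval, Fubini's theorem gives
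$$\mathcal Sg(x)=\int_0^\infty\phi(u)\sum_k\mu(k)g(kxu)\frac{du}u.\tag{14}$$
Möbius inversion gives $\sum_k\mu(k)f(ky)=h(y)$ for all $y>0$. Thus $\mathcal Sf(x)=\int h(xu)\phi(u)\,du/u$. By (3) and (12),
$$\sup|h-\mathcal SI-\mathcal SR|\le2\theta,\qquad\|h-\mathcal SI-\mathcal SR\|\le2\theta.\tag{15}$$

For $x\ge1$, (11) and (13) give
$$|\mathcal SI(x)|\le3\delta\Big(\frac1x\int_0^\infty|\Phi(v)|\frac{dv}{v^2}+\int_0^{M/x}|\Phi(v)|\frac{dv}v\Big)\le A'\delta\,W_z(M)\,x^{-\Re z},\tag{16}$$
where $A'$ depends only on the kernel. Here we used $0<\Re z<1$.

*Step 2: The remainder at integers.* Let $n\ge1$ and $1\le K<K'$ be integers, and split $R$ at $K$ and $K'$.

On $(0,K)$, we use $|R(knu)|\le4kn|u-1|$, which gives
$$\sum_{k:\,knu<K}|R(knu)|\le4K^2\frac{|u-1|}{u^2}.$$
By (14) and (12), this part contributes at most $4K^2\theta$ to $|\mathcal SR(n)|$.

On $[K,K')$, counting multiples gives
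$$\sum_{k:\,K\le knu<K'}|R(knu)|\le\Big(1+\frac1u\Big)\sum_{K\le L<K'}R_L ,$$
and we apply (14) and (12) again.

On $[K',\infty)$, we use the definition of $\mathcal S$, together with $|\Phi(y/n)|\le AW_z(y)$ and $\int|R(y)|dy\le6$. Altogether,
$$|\mathcal SR(n)|\le4K^2\theta+3\sum_{K\le L<K'}R_L+6A\sup_{y\ge K'}\frac{W_z(y)}y.\tag{17}$$

*Step 3: Choice of the kernel.* Fix an integer $J\ge2$ and set $K_0=1$. For $j=1,\dots,J$, take a kernel from Lemma 7 with $\theta_j=1/(JK_{j-1}^2)$, and denote its zero and constant by $z_j$ and $A_j$. Since $\Re z_j<1$, we can then choose an integer $K_j>K_{j-1}$ with
$$A_j\sup_{y\ge K_j}\frac{W_{z_j}(y)}{y}\le\frac1J.$$
Let $z$ be one of $z_1,\dots,z_J$ for which $W_z$ grows fastest. These choices depend only on $J$, and not on $M$, $X$ or $Y$. Below, $B_J$ denotes constants that depend only on $J$.

By (11), some $j$ satisfies $\sum_{K_{j-1}\le L<K_j}R_L\le6/J$. We use the $j$-th kernel. Then (17) gives $|\mathcal SR(n)|\le28/J$ for all $n\ge1$. The maximum of $|h|$ is attained at an integer, so (15) and (16) yield
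$$\sup|h|\le\frac{30}J+B_J\delta W_z(M).$$
Since $h$ is linear on $[0,1]$ and $h(0)=0$,
$$\int_0^J|h(x)|\frac{dx}x\le(1+\ln J)\Big(\frac{30}J+B_J\delta W_z(M)\Big).\tag{18}$$

For the remaining range, note that
$$\int_J^\infty\sum_k|R(kxu)|\frac{dx}x=\int_0^\infty|R(y)|\Big\lfloor\frac y{Ju}\Big\rfloor\frac{dy}y\le\frac6{Ju}.$$
By (14) and (12), $\int_J^\infty|\mathcal SR(x)|\,dx/x\le18/J$. With (15) and (16), this gives
$$\int_J^\infty|h(x)|\frac{dx}x\le\frac{20}J+B_J\delta W_z(M).\tag{19}$$

Adding (18) and (19), we obtain
$$\frac{\eta^2}4\le\|h\|\le\frac{50(1+\ln J)}J+B_J\delta W_z(M).$$
Choose $J$, depending only on $\eta$, so that the first term on the right is at most $\eta^2/8$. Then $\delta\ge\eta^2/(8B_JW_z(M))$, which proves (7). ∎

### C. Proof of (8)

We truncate the sequence $\Re(n^{-z})$ of Section IV-A with a cutoff that cancels the poles of $F_\rho$. Constants in this subsection do not depend on $M$.

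Let $\beta=\Re z$ and $m=m(z)$. Let $\psi$ be smooth, equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. Define
$$g_0(x)=x^{-z}\Big(\ln\frac1x\Big)^{m-1}\psi(x),\qquad g=\prod_{j=0}^{\lfloor\rho\rfloor}\frac{\rho-j+x\frac{d}{dx}}{\rho-j-z}\;g_0 .$$
The denominators are nonzero because $z$ is not real. The function $g$ vanishes on $[1,\infty)$. On $(0,\frac12]$, it equals $x^{-z}$ times a monic polynomial of degree $m-1$ in $\ln(1/x)$.

For $\Re s>\beta$,
$$\hat g(s)=(-1)^{m-1}\hat\psi^{(m-1)}(s-z)\prod_{j=0}^{\lfloor\rho\rfloor}\frac{\rho-j-s}{\rho-j-z},\qquad\hat\psi(s)=-\frac1s\int_{1/2}^1\psi'(x)x^sdx,$$
where $\hat\psi^{(m-1)}$ is the $(m-1)$-th derivative of $\hat\psi$. So $\hat g$ extends meromorphically, with a single pole, of order $m$, at $z$. It vanishes at every possible pole of $F_\rho$ in $\Re s\ge0$, and it decays faster than any power in vertical strips.

Consequently $F_\rho\hat g$ is holomorphic near $\Re s\ge0$. For $c>\max(\rho,\beta)$ and every $y>0$,
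$$\Big|\sum_kw_kg(ky)\Big|=\frac1{2\pi}\Big|\int_{(c)}F_\rho(s)\hat g(s)y^{-s}ds\Big|\le\frac1{2\pi}\int_{-\infty}^\infty|(F_\rho\hat g)(it)|\,dt=:A_0,\tag{20}$$
where we moved the contour to $\Re s=0$.

For $x\ge1$, let
$$d(x)=\Re\big[M^{-z}(1+\ln M)^{1-m}g(x/M)\big].$$
Then $d$ vanishes on $[M,\infty)$, and $d(1)\to1$ as $M\to\infty$. Uniformly in $M$, we have $d(x)=O(x^{-\beta})$ and $d''(x)=O(x^{-\beta-2})$.

Apply Lemma 3 with $d_0=0$ and $d_n=d(n)$. We have $u_a=0$ for $a>M$, so the resulting sources satisfy $X,Y\le M$. Also $u_a=O(a^{-\beta-1})$, so $V\le V_0$ for a constant $V_0$. For large $M$ we have $d(1)\ge\frac12$, and therefore
$$1\ge\mathrm{TV}(X,Y)\ge P_Y(1)-P_X(1)=\frac{d(1)}V\ge\frac1{2V_0}=:\eta_0 .$$
In particular $V\ge\frac12$. By (20), $|f(L)|\le2A_0/W_z(M)$ for all $L$. This proves (8).

Finally, let $\rho=1$ and let $z$ be the first zero of $\zeta$. It is simple, and $|z(z+1)|<201.1$. Here $d(x)=\Re(x^{-z})$ on $[1,M/2]$, so $d(1)=1$ and $|u_1|\le3$. For $2\le a\le M/2-1$, we have $|u_a|\le201.1\,a(a-1)^{-5/2}$. Thus, for large $M$,
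$$2V\le3+201.1\big(\zeta(\tfrac32)+\zeta(\tfrac52)\big)+O(M^{-1/2})<800,$$
and $P_Y(1)-P_X(1)=1/V>1/400$. ∎

## VI. Asymptotic Analysis

We now let $M\to\infty$ with the other parameters fixed.

**Theorem 3.** *Let $\epsilon\in[0,1)$.*

(i) *For every $\rho>0$,*
$$\lim_{\eta\downarrow0}\liminf_{M\to\infty}\frac{-\log\delta^\star_{\rho,\epsilon}(M,\eta)}{\log M}=\lim_{\eta\downarrow0}\limsup_{M\to\infty}\frac{-\log\delta^\star_{\rho,\epsilon}(M,\eta)}{\log M}=\Theta_\rho .$$

(ii) *RH holds if and only if $\delta^\star_{1,\epsilon}(M,\eta)=M^{-1/2+o(1)}$ for every $\eta\in(0,1/400]$.*

(iii) *RH holds and all zeros of $\zeta$ are simple if and only if, for every $\eta\in(0,1/400]$,*
$$0<\liminf_{M\to\infty}\sqrt M\,\delta^\star_{1,\epsilon}(M,\eta)\le\limsup_{M\to\infty}\sqrt M\,\delta^\star_{1,\epsilon}(M,\eta)<\infty .$$

*Proof.* By (6) and (7), the upper limit in (i) is at most $\Theta_\rho$ for every $\eta$. By (8), for each $z\in\mathcal Z_\rho$ the lower limit is at least $\Re z$ once $\eta$ is small enough. This proves (i).

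For $\eta\le1/400$, the first zero gives $\delta^\star_{1,\epsilon}=O(M^{-1/2})$ unconditionally. Under RH, every $W_z(M)$ equals $M^{1/2+o(1)}$. If the zeros are also simple, every $W_z(M)$ equals $\sqrt M$. Hence (7) gives the "only if" parts of (ii) and (iii).

If RH fails, some zero has $\Re z>\frac12$, and (8) gives $\delta^\star_{1,\epsilon}=O(M^{-\Re z})$ for small $\eta$. If RH holds but some zero is multiple, (8) gives $\delta^\star_{1,\epsilon}=O(M^{-1/2}/\ln M)$ for small $\eta$. This proves the "if" parts. ∎

**Remark 4.** A recent preprint [19] asserts that $\zeta$ has no zeros with $\Re s>7/8$. None of our proofs uses it. Granting that result, the exponent for the mean lies in $[\frac12,\frac78]$. Since $\Theta_\rho>\rho$ for $\rho\neq1$, the exponent is then discontinuous at $\rho=1$.

## VII. Concluding Remark

The zeros of $F_\rho$ decide when the soft guessing curve determines the source and how accurately the curve must be known. Two questions remain.

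1) *Dependence on the tolerance.* The iteration in Section V-B gives no useful estimate, in terms of $\eta$, of the constant in (7) or of the height of the zeros that matter. A good estimate, combined with numerical verification of the low zeros, could give the exact order $M^{-1/2}$ unconditionally for an explicit range of $\eta$.

2) *The exponent for other moments.* For $\rho\ne1$, we have characterized the exponent as $\Theta_\rho$ and shown that it is finite and exceeds $\rho$. We have not computed its value or decided whether the supremum defining it is attained.
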